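# Estimating the Weight of a k-DNF Takes Almost as Many Unlabeled Examples as Learning It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denis learns k-DNF and k-decision lists from positive and unlabeled data by first estimating the weight of the target, now usually called the class prior. We show that this single number costs almost as many unlabeled examples as the whole concept. Fix $k\ge1$, let the distribution be arbitrary and unknown, and let $1/\epsilon$ and the number of positive examples be bounded by any polynomials in $n$. Estimating the weight of a monotone k-DNF over $n$ variables within $\epsilon\le1/5$ then requires $\tilde\Omega(n^k/\epsilon+1/\epsilon^2)$ unlabeled examples. Up to polylogarithmic factors, this matches the cost of learning the target and then weighing the hypothesis. With fewer than $n^k/\mathrm{polylog}\,n$ unlabeled examples, weight $o(1)$ cannot even be told from weight $1-o(1)$. The bounds use no computational assumption, and extend to k-decision lists and degree-$k$ threshold functions.

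## 1 Introduction

In the model of [Den98], a learner receives unlabeled examples from an unknown distribution $\mu$, and positive examples from the restriction $\mu_f$ of $\mu$ to the target $f$. The weight $\mu(f)$ plays a special role there. Once it is known, every statistical query can be answered from the two sources. Denis accordingly makes weight estimation a problem of its own (Definition 7 and Theorem 1 of [Den98]), and solves it in polynomial time for k-DNF and k-decision lists. We ask how much data this step needs.

One would expect it to be cheap. With labeled examples, $O(1/\epsilon^2)$ of them suffice for any class. For the class of all subsets of $d$ points, which underlies the usual lower bounds for learning, $O(\sqrt d)$ positive and unlabeled examples suffice at constant accuracy. For k-CNF, polynomially many positive examples bring the number of unlabeled ones down to $O(1/\epsilon^2)$. These cases are discussed in section 3.

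We show that k-DNF behave differently, already for $k=1$. Suppose that an estimator has accuracy $\epsilon\le1/5$ under every distribution and uses $m_+$ positive examples. Let $\ell=\log_2(nm_+/\epsilon)$. If $n$ is large and $\ell\le n^{1/25}$, the estimator needs

$$\Omega\left(\frac{n^k}{\epsilon\,\ell^{16}}+\frac1{\epsilon^2}\right)$$

unlabeled examples. In particular, at constant accuracy, the estimator of [Den98] for k-DNF, run on empirical frequencies, is optimal up to polylogarithmic factors. The error of the constant hypothesis $\mathbf 1$ is $1-\mu(f)$, so the same bound applies to estimating the error of a given hypothesis.

Much work has been devoted to estimating the class prior ([EN08], [BLS10], [Sco15], [RST16], [BD18], [GWS+21]). It is shown in [BLS10] that no uniform rate of convergence exists in general. Rates are obtained in [Sco15] and [RST16] when the positive distribution is suitably separated from the negative one. Our instances satisfy the strongest such separation, since a concept of the class classifies them without error. For learning the concept itself, upper bounds are given in [LLYL02] and lower bounds in [MB25]. These lower bounds do not apply to an algorithm which only outputs the weight.

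The closest lower bounds that we know come from property testing. In [DLNS24], $\Theta(n^{k/2})$ positive examples are shown to be necessary and sufficient to detect that the uniform distribution has been truncated by a roughly balanced degree-$k$ threshold function. This is the square root of the cost of learning. Nearly linear bounds are proved in [BFH21] and [CFP24] for testing from labeled examples whether a function is a halfspace, a conjunction or a decision list. There, one of the two cases lies far outside the class, whereas both of ours must lie inside it. To our knowledge, no lower bound beyond order $n^{k/2}$ was known for the weight of a k-DNF at constant accuracy.

We use the method of two priors with matching moments, obtained by duality ([LNS99], [WY19]). Our moments are the subgraph densities of a kernel, as in the theory of graph limits [Lov12]. The new step is to match all small densities while each kernel encodes a disjunction of prescribed weight. This is done in section 4 for one block of polylogarithmically many variables. Section 5 assembles the blocks.

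## 2 Preliminaries

Let $X_n=\{0,1\}^n$ and $[b]=\{1,\dots,b\}$. A concept $f$ is identified with its set of positive points. For a distribution $\mu$ with $\mu(f)>0$, we write $\mu_f$ for $\mu$ conditioned on $f$. A *k-DNF* is a disjunction of conjunctions of $k$ literals, called k-monomials. It is *monotone* if no literal is negated. There are at most $N=(2n)^k$ k-monomials. Constants may depend on $k$, which is fixed. The *distance* between two distributions is their total variation distance.

**Definition 1.** *Let $\mathcal C$ be a class of concepts over $X_n$. An $(\epsilon,m_+,m)$-estimator for $\mathcal C$ is a randomized procedure which receives $m_+$ examples drawn from $\mu_f$ and $m$ unlabeled examples drawn from $\mu$, all independent. For every $f\in\mathcal C$ and every $\mu$ with $\mu(f)>0$, it must output a number within $\epsilon$ of $\mu(f)$ with probability at least $2/3$.*

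No limit is put on the running time.

We use two classical facts about real polynomials [BE95]. The first follows from Chebyshev's extremal inequality, and the second from repeated use of Markov's inequality.

- **(P1)** If $q$ has degree at most $l$ and $|q|\le1$ on $[0,\kappa]$, where $0<\kappa\le1$, then $|q|\le(4/\kappa)^l$ on $[0,1]$.
- **(P2)** If $q$ has degree at most $D$ and $|q|\le1$ on $[0,1]$, then its coefficient of degree $l$ is at most $(2D^2)^l$ in absolute value.

We also use proper separation ([Roc70], Theorem 11.3). Given two disjoint nonempty convex subsets of a finite-dimensional space, some affine function is nonpositive on the first, nonnegative on the second, and not identically zero on their union.

## 3 Is it easier to weigh a concept than to learn it?

We first record two upper bounds, which are essentially known.

**Proposition 1.** *A class of VC dimension $d\ge1$ has, for every $\epsilon\le1/2$, an $(\epsilon,m_+,m)$-estimator with $m_+=O(d\log(1/\epsilon)/\epsilon)$ and $m=O(d\log(1/\epsilon)/\epsilon+1/\epsilon^2)$.*

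*Proof.* Among the concepts containing the positive sample, choose one, $\hat f$, which contains the fewest unlabeled examples. By Theorem 1 of [LLYL02], in the form given in [MB25], $O(d\log(1/\epsilon)/\epsilon)$ examples of each kind ensure $\mu(f\Delta\hat f)\le\epsilon/2$ with probability $5/6$. Now estimate $\mu(\hat f)$ on $O(1/\epsilon^2)$ fresh unlabeled examples. □

This procedure need not be efficient. The estimator of [Den98] is efficient, and at constant accuracy it loses only a logarithm.

**Proposition 2.** *For $\epsilon\le1$, the class of k-DNF has a polynomial-time $(\epsilon,m,m)$-estimator with $m=O(N\log N/\epsilon^2)$.*

*Proof.* Following [Den98], output the minimum of the empirical ratio $\hat\mu(z)/\hat\mu_f(z)$ over the k-monomials $z$ with $\hat\mu_f(z)\ge1/(2N)$. Put $\epsilon'=\epsilon/4$ and $w=\mu(f)$. By Chernoff's bound, with probability $2/3$, each of the probabilities $p$ involved is estimated within $\epsilon'\max(p,1/(4N))$.

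Every retained $z$ then has $\mu_f(z)\ge1/(4N)$. Since $\mu(z)\ge w\mu_f(z)$, its empirical ratio is at least $(w-\epsilon')/(1+\epsilon')\ge w-\epsilon$. Some term $z$ of $f$ has $\mu_f(z)\ge1/N$ and $\mu(z)=w\mu_f(z)$. This term is retained, and its empirical ratio is at most $(w+\epsilon')/(1-\epsilon')\le w+\epsilon$. □

The following examples show what a matching lower bound has to avoid.

*Example 1.* Suppose that $\mu$ is supported on $d$ points. For every $f$,

$$\sum_x\mu_f(x)\mu(x)=\mu(f)A,\qquad\text{where }A=\sum_x\mu_f(x)^2\ge1/d.$$

Both sums can be estimated by counting collisions between two samples of size $m$, in the manner of [GR00]. The variance is at most $A/m^2+2A^{3/2}/m$. Thus $O(\sqrt d)$ examples give the weight to constant accuracy, and distributions on a shattered set cannot prove the bound that we want.

*Example 2.* If the target can be learned from the positive sample alone, then $O(1/\epsilon^2)$ unlabeled examples suffice. This happens for k-CNF with polynomially many positive examples [Val84]. It happens for every class with $O(2^n/\epsilon)$ positive examples, by memorizing them. Some limit on $m_+$ is therefore necessary.

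## 4 Hiding the weight of a disjunction

We construct a block of $b$ variables in which positive examples are very close to a fixed product distribution $U$. Negative examples vanish on a hidden set $T$ of variables, and this leaves a trace which depends on their proportion. We make the trace faint by making the variables of $T$ rarely true. We then cancel it with other variables, which negative examples set to 1 more often than $U$ does.

**Proposition 3.** *Let $D\ge1$ be an integer, let $0<\gamma<1$ and $v_0,v_1\in[\gamma,1)$, and let $b\ge2^{53}D^{17}/\gamma^4$ be an integer. There exist a product distribution $U$ on $\{0,1\}^b$ and, for each $i\in\{0,1\}$, a random pair $(T,\nu)$ consisting of a set $T\subseteq[b]$ and a distribution $\nu$ on $\{0,1\}^b$, with the following properties.*

1. *Every point in the support of $\nu$ vanishes on $T$.*
2. *$\mathbb E_T\,U(\{x\mid x\text{ vanishes on }T\})\le e^{-D}$.*
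3. *Draw $(T,\nu)$, and then $r\le D$ independent points from $(1-v_i)U+v_i\nu$. The laws of these $r$ points for $i=0$ and for $i=1$ are at distance at most $2^{-D}$.*

The proof rests on a lemma about kernels. Throughout this section,

$$\delta=\frac1{8D},\qquad h=\frac{\gamma}{512D^3}.$$

A *kernel* is a bounded measurable function $W:[0,1]^2\to\mathbb R$. Let $S$ be a finite set of pairs $(j,a)$, seen as cells of a matrix. Write $\mathrm{row}(S)$ and $\mathrm{col}(S)$ for the numbers of rows and columns that it meets. Define

$$t_S(W)=\mathbb E\prod_{(j,a)\in S}W(\xi_j,\zeta_a),$$

where the $\xi_j$ and $\zeta_a$ are independent and uniform on $[0,1]$. This quantity does not change when rows or columns are renamed.

**Definition 2.** *$\mathcal K(v)$ is the set of kernels $W$ with values in $[-h,1]$ such that*

- *$W(\xi,\zeta)=0$ whenever $\xi>v$;*
- *$W=-h$ on $[0,v]\times J$ for some interval $J$ of length $\delta$.*

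**Lemma 1.** *There exist finitely supported distributions $\pi_0$ on $\mathcal K(v_0)$ and $\pi_1$ on $\mathcal K(v_1)$ such that $\mathbb E_{\pi_0}t_S(W)=\mathbb E_{\pi_1}t_S(W)$ whenever $|S|\le D$.*

*Proof.* It suffices to consider $S\subseteq[D]^2$. Map each kernel to the vector of its densities $t_S$ with $|S|\le D$. If the lemma is false, the images of $\mathcal K(v_0)$ and $\mathcal K(v_1)$ have disjoint convex hulls. Proper separation gives a function

$$F(W)=\sum_{|S|\le D}y_S\,t_S(W)\qquad(t_\emptyset=1)$$

which is nonpositive on $\mathcal K(v_0)$, nonnegative on $\mathcal K(v_1)$, and nonzero at some $W^*$ in their union. We shall find one kernel in each set at which $F$ has the same strict sign.

*Choice of a scale.* For $0\le j\le4D$, put $\lambda_j=1/2+j\delta$. Let $\mathcal B_j$ be the set of kernels with values in $[0,1]$ which vanish outside $[0,\gamma\lambda_j]\times[0,\lambda_j]$. Let $M_j$ be the supremum of $|F|$ on $\mathcal B_j$. These numbers are finite and nondecreasing in $j$.

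For $0<x\le1$, let $W^x(\xi,\zeta)=W(\xi/x,\zeta/x)$ on $[0,x]^2$, and $W^x=0$ elsewhere. Then

$$t_S(W^x)=x^{\mathrm{row}(S)+\mathrm{col}(S)}\,t_S(W),$$

so $F(W^x)$ is a polynomial in $x$ of degree at most $2D$.

We have $M_0>0$. Otherwise, for any $W$ with values in $[0,1]$, this polynomial would vanish for $x\le\gamma/2$, which gives $F(W)=0$. The polynomial $s\mapsto F(1/2+s(W^*-1/2))$ would then vanish on $[0,1/3]$, which gives $F(W^*)=0$.

If $W\in\mathcal B_{4D}$, then $W^x\in\mathcal B_0$ for $x\le1/2$. By (P1), $M_{4D}\le8^{2D}M_0$. Hence there is $j<4D$ with

$$M_{j+1}\le\sqrt8\,M_j\le3M_j.$$

Fix this $j$, and a kernel $W\in\mathcal B_j$ with $|F(W)|\ge M_j/2$. Put $\alpha=\gamma\lambda_j$, $\kappa=\gamma\delta$ and $J=(\lambda_j,\lambda_{j+1}]$.

*Adding a rectangle.* For real $s$ and $0\le u\le1-\alpha$, let

$$p(s,u)=F\big(W+s\,\mathbf 1_{[0,\alpha+u]\times J}\big).$$

Expand each density $t_S$ according to the set $S'\subseteq S$ of cells which take the added term. This term of the expansion carries the factor $s^{|S'|}$. A row which meets $S\setminus S'$ contributes only when its $\xi$ lies in $[0,\alpha]$, so it causes no dependence on $u$. A row which meets only $S'$ contributes a factor $\alpha+u$, and there are at most $|S'|$ such rows. Therefore

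$$p(s,u)=F(W)+\sum_{l=1}^Ds^l\,p_l(u),\qquad\deg p_l\le l.\tag{1}$$

For $(s,u)\in[0,1]\times[0,\kappa]$, the perturbed kernel belongs to $\mathcal B_{j+1}$, so $|p(s,u)|\le3M_j$. By (P2), $|p_l|\le3M_j(2D^2)^l$ on $[0,\kappa]$. By (P1) and the degree bound in (1), $|p_l|\le3M_j(8D^2/\kappa)^l$ on $[0,1]$. Since $8D^2h/\kappa=1/8$, we get, for all $u\in[0,1-\alpha]$,

$$|p(-h,u)-F(W)|\le3M_j\sum_{l\ge1}8^{-l}=\frac37M_j<|F(W)|.$$

Take $u=v_i-\alpha$, which is allowed since $\alpha\le\gamma\le v_i$. The kernel $W_i=W-h\,\mathbf 1_{[0,v_i]\times J}$ belongs to $\mathcal K(v_i)$. Both $F(W_0)$ and $F(W_1)$ have the strict sign of $F(W)$, which contradicts the choice of $F$. □

We now turn kernels into distributions. Let

$$\rho=\frac{h^2}{32D},\qquad\eta=\sqrt{\frac D{2b}},$$

and let $U$ be the product distribution in which each variable is 1 with probability $\rho$.

**Drawing a block**
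**Input:** $i\in\{0,1\}$
**Begin**

1. Draw $W$ from $\pi_i$, and let $J$ be its interval from Definition 2.
2. Independently for each $a\in[b]$, draw $\zeta_a$ uniformly in $[0,1]$, and declare $a$ *active* with probability $\eta$.
3. Put $\omega_a(\xi)=W(\xi,\zeta_a)/h$ if $a$ is active, and $\omega_a(\xi)=0$ otherwise.
4. For $\xi\in[0,1]$, let $U_\xi$ be the product distribution in which $x_a=1$ with probability $\rho(1+\omega_a(\xi))$.
5. Let $T$ be the set of active $a$ with $\zeta_a\in J$. Let $\nu$ be the average of $U_\xi$ over $\xi\in[0,v_i]$.

**End**
**Output:** $(T,\nu)$

Step 4 defines probabilities because $-1\le\omega_a\le1/h$ and $\rho(1+1/h)\le1$.

*Proof of Proposition 3.*

1. If $a\in T$ and $\xi\le v_i$, then $\omega_a(\xi)=-1$, so $x_a=0$ under $U_\xi$.

2. The expectation equals $(1-\eta\delta\rho)^b\le e^{-b\eta\delta\rho}$. We have $\delta\rho=\gamma^2/(2^{26}D^8)$, so the hypothesis on $b$ reads $b\ge2D/(\delta\rho)^2$. Hence $b\eta\delta\rho=\delta\rho\sqrt{bD/2}\ge D$.

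3. Since $U_\xi=U$ for $\xi>v_i$, a point of $(1-v_i)U+v_i\nu$ is a point of $U_\xi$ with $\xi$ uniform in $[0,1]$. Arrange the $r$ points as the rows of a matrix $(x_{ja})$. Put

$$\phi(x)=\frac{x-\rho}{\sqrt{\rho(1-\rho)}},\qquad\sigma=\sqrt{\frac\rho{1-\rho}}.$$

The density of the law of the matrix with respect to $U^r$ is

$$L_i=\mathbb E\prod_{j\in[r],\,a\in[b]}\big(1+\sigma\,\omega_a(\xi_j)\,\phi(x_{ja})\big),$$

where the expectation is over the block and the $\xi_j$. The functions $\phi_S=\prod_{(j,a)\in S}\phi(x_{ja})$, for $S\subseteq[r]\times[b]$, are orthonormal under $U^r$. The coefficient of $\phi_S$ in $L_i$ is

$$(\sigma/h)^{|S|}\,\eta^{\mathrm{col}(S)}\,\mathbb E_{\pi_i}t_S(W).$$

By Lemma 1, the coefficients of $L_0$ and $L_1$ agree for $|S|\le D$. Moreover $|t_S(W)|\le1$ and $(\sigma/h)^2\le2\rho/h^2=1/(16D)$. Thus

$$\begin{aligned}
\|L_0-L_1\|_2^2&\le4\sum_{|S|>D}(16D)^{-|S|}\eta^{2\,\mathrm{col}(S)}\\
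&\le4\cdot16^{-D}\sum_SD^{-|S|}\eta^{2\,\mathrm{col}(S)}\\
&=4\cdot16^{-D}\Big(1+\eta^2\big((1+1/D)^r-1\big)\Big)^b\\
&\le4\cdot16^{-D}e^{2b\eta^2}=4(e/16)^D\le4^{1-D}.
\end{aligned}$$

The distance between the two laws is at most $\frac12\|L_0-L_1\|_2\le2^{-D}$. □

## 5 Lower bounds on the number of unlabeled examples

The errors in Proposition 3 are exponentially small in $D$, while $b$ is polynomial in $D$. We can therefore use many independent blocks at once.

**Definition 3.** *A class $\mathcal C$ over $X_n$ contains a $(G,b)$-array if there is a map $\iota:[G]\times\{0,1\}^b\to X_n$ with the following property: for all $T_1,\dots,T_G\subseteq[b]$, some $f\in\mathcal C$ satisfies $f(\iota(g,x))=\bigvee_{a\in T_g}x_a$ for all $(g,x)$.*

**Theorem 1.** *Let $D,\gamma,v_0,v_1,b$ be as in Proposition 3, let $0<\theta\le1$, and suppose that $\mathcal C$ contains a $(G,b)$-array. For each $i\in\{0,1\}$ there is a random pair $(f,\mu)$, always satisfying $f\in\mathcal C$ and $\mu(f)=1-\theta v_i$, such that the following holds. For every $m_+\ge1$ and every $m\le GD/(6\theta)$, the two laws of a sample of $m_+$ positive and $m$ unlabeled examples are at distance at most*

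$$2^{1-D}(G+m+m_+).$$

*Proof.* We work on $[G]\times\{0,1\}^b$. Applying $\iota$ afterwards preserves the weight, sends the positive distribution to the positive distribution, and does not increase distances.

Fix $i$, draw $G$ independent blocks $(T_g,\nu_g)$, and let $f(g,x)=\bigvee_{a\in T_g}x_a$. Let $P$ be the law of $(g,x)$ when $g$ is uniform and $x$ is drawn from $U$. Let $\bar\nu$ be its law when $g$ is uniform and $x$ is drawn from $\nu_g$. Put $\beta=1-P(f)$. By Proposition 3, $\bar\nu(f)=0$ and $\mathbb E\beta\le e^{-D}$. If $\beta<1$, define

$$\mu=(1-\theta v_i)P_f+\theta v_i\,\bar\nu.$$

Then $\mu(f)=1-\theta v_i$ and $\mu_f=P_f$. If $\beta=1$, output instead any fixed pair with the required weight, for example the concept $x_1$ with a distribution on two points.

Call a sample *ideal* if its positive examples are drawn from $P$ and its unlabeled examples from $(1-\theta v_i)P+\theta v_i\bar\nu$. Given the blocks, each real example is at distance at most $\beta$ from the ideal one. This holds trivially when $\beta=1$. The real and ideal samples are therefore at distance at most $(m+m_+)e^{-D}$.

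It remains to compare the two ideal samples. Their positive parts have the same law and are independent of everything else. An ideal unlabeled example can be produced as follows. Choose $g$ uniformly and *mark* the example with probability $\theta$. Draw $x$ from $U$ if the example is unmarked, and from $(1-v_i)U+v_i\nu_g$ if it is marked.

The indices and marks have the same law for both values of $i$, and are independent of the blocks. A given block receives at least $D$ marked examples with probability at most

$$\binom mD\Big(\frac\theta G\Big)^D\le\Big(\frac{em\theta}{GD}\Big)^D\le2^{-D}.$$

Condition on indices and marks for which this happens in no block. The unmarked examples have the same law in both cases and are independent of the marked ones. The marked examples of different blocks are independent, and each block contributes at most $2^{-D}$ to the distance by Proposition 3.

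The ideal samples are thus at distance at most $2G\,2^{-D}$. Adding $2(m+m_+)e^{-D}$ proves the theorem. □

We now apply this result to k-DNF.

**Lemma 2.** *Let $n'=\lfloor n/k\rfloor$ and $b\le n'$. The monotone k-DNF over $X_n$ contain a $(G,b)$-array with $G=(n')^{k-1}\lfloor n'/b\rfloor$.*

*Proof.* Take $k$ disjoint groups of $n'$ variables. In the last group, take $\lfloor n'/b\rfloor$ disjoint segments of length $b$. An index $g$ consists of one variable in each of the first $k-1$ groups, and one segment. The point $\iota(g,x)$ has ones at these $k-1$ variables, a copy of $x$ in this segment, and zeros elsewhere.

For each $g$ and each $a\in T_g$, take the conjunction of the $k-1$ variables of $g$ with the $a$-th variable of its segment. It is true at $\iota(g',x)$ exactly when $g'=g$ and $x_a=1$. The disjunction of these terms is the required concept. □

**Theorem 2.** *For every $k\ge1$ there is $c>0$ such that the following holds for all sufficiently large $n$ and all $m_+\ge1$.*

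1. *Let $0<\epsilon\le1/5$, and suppose that $\ell=\log_2(nm_+/\epsilon)\le n^{1/25}$. Every $(\epsilon,m_+,m)$-estimator for monotone k-DNF satisfies*
$$m\ge c\left(\frac{n^k}{\epsilon\,\ell^{16}}+\frac1{\epsilon^2}\right).$$

2. *Suppose that $\ell=\log_2(nm_+)\le n^{1/25}$, and let $w_0,w_1\in(0,1-1/\ell]$. There are two random pairs $(f,\mu)$, with $f$ a monotone k-DNF of weight $w_0$ and $w_1$ respectively, whose samples of $m_+$ positive and $m\le cn^k/\ell^{20}$ unlabeled examples are at distance at most $1/n$. In particular, no $(1/2-1/\ell,m_+,m)$-estimator exists for such $m$.*

*Proof.* In both parts, take $D=\lceil(k+4)\ell\rceil$ and $b=\lceil2^{53}D^{17}/\gamma^4\rceil$, with $\gamma\ge1/\ell$ chosen below. Then $b=O(\ell^{21})=o(n)$, and Lemma 2 gives an array with

$$G\le n^k,\qquad GD=\Omega(\gamma^4n^k/\ell^{16}).$$

If $m\le2^{k\ell}$, the distance bound of Theorem 1 is at most $6\cdot2^{-4\ell}\le1/n$.

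1. Take $\gamma=v_0=1/4$, $v_1=3/4$ and $\theta=5\epsilon$. The two weights differ by $5\epsilon/2>2\epsilon$. An estimator would distinguish the two cases with probability $2/3$ in each, so the two samples would be at distance at least $1/3$. Hence either $m>2^{k\ell}\ge n^k/\epsilon$, or $m>GD/(30\epsilon)$. In both cases $m=\Omega(n^k/(\epsilon\ell^{16}))$.

   For the second term, fix a concept with one positive and one negative point in the support of $\mu$. Give the positive point mass $1/2\pm2\epsilon$. Positive examples carry no information, and distinguishing these two coins takes $\Omega(1/\epsilon^2)$ tosses.

2. Take $\gamma=1/\ell$, $v_i=1-w_i$ and $\theta=1$. For $c$ small enough, we have $m\le GD/6$ and $m\le2^{k\ell}$, so Theorem 1 applies. For the last assertion, take $w_0=1/(2\ell)$ and $w_1=1-1/\ell$. These differ by more than $2(1/2-1/\ell)$. □

**Corollary 1.** *Let $\mathcal C$ be the class of k-DNF, of k-decision lists, or of degree-$k$ polynomial threshold functions over $X_n$. Assume the hypotheses of part 1 of Theorem 2, and let $m_+\ge Cn^k\log(1/\epsilon)/\epsilon$ for a sufficiently large constant $C$. The least $m$ for which $\mathcal C$ has an $(\epsilon,m_+,m)$-estimator equals $n^k/\epsilon+1/\epsilon^2$ up to a factor polynomial in $\ell$.*

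*Proof.* Each class contains the monotone k-DNF. Each consists of degree-$k$ threshold functions, and so has VC dimension $O(n^k)$. Apply Theorem 2 and Proposition 1. □

The lower bounds also hold when the positive sample is replaced by the positive statistical queries of [Den98], in unlimited number and with tolerance at least $1/m_+$. Indeed, in the proof of Theorem 1, we have $\beta\le1/m_+$ except with probability $m_+e^{-D}$. On this event the oracle may answer every query according to the fixed distribution $P$, and the same bound on the distance follows.

## 6 Conclusion

The weight estimation step of [Den98] cannot be made substantially cheaper in unlabeled data. For k-DNF and k-decision lists with fixed $k$, under arbitrary distributions and with polynomially many positive examples, learning the target and weighing the hypothesis is optimal up to polylogarithmic factors.

We have not tried to optimize these factors, and the constants are large. Two further questions are not settled here. The first is whether a polynomial-time estimator can reach the term $n^k/\epsilon$, since Proposition 2 only gives about $n^k/\epsilon^2$. The second is how many positive examples are needed when the distribution $\mu$ is arbitrary but known.
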